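\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\onehalfspacing
\title{Uniqueness of the Nash equilibrium outcome in a cyber-security\\ reputation game with several channels and time-varying noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reputation game of Han and Choi, a defender watches a noisy signal and decides when to block a user who may be an attacker. For one channel and constant parameters, they proved uniqueness among pure Markov equilibria with smooth value functions. We allow several channels and parameters that vary with time and with a public random environment. We assume that the parameters are bounded, nondegenerate and independent of the signal noise, and that a false alarm forfeits a strictly positive flow of business. We show that a Nash equilibrium exists and that its outcome is unique among all path-dependent and randomized strategies. The defender never randomizes. He blocks when the suspicion level reaches a threshold that depends only on time and the environment. For deterministic parameters and independent channels, we give a formula for this threshold whose error is exponentially small in the square of the attacker's capacity.
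\end{abstract}

\section{Introduction}

An intruder who steals data over a long period has to hide in ordinary traffic. That traffic follows daily and weekly cycles, switches between quiet and busy regimes, and flows through several channels. The intruder can therefore choose when and where to steal, and a security manager should take this into account before shutting a user out.

Han and Choi \cite{HC} model the conflict as a continuous-time reputation game; see also \cite{HCCLW}. A suspect is either innocent or an attacker who controls the drift of a Brownian signal. The defender may block the suspect at any time, and pays a false alarm cost if the suspect is innocent. The main theorem of \cite{HC} gives an explicit equilibrium for one channel and constant parameters. It also shows that this equilibrium is unique among pure Markov equilibria with a Lipschitz attack intensity and twice differentiable value functions. Time-dependent noise and multidimensional signals are left there for future research.

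Related games have mostly been solved by looking for Markov strategies through ordinary differential equations. Dynamic deception is studied in \cite{AS}. In \cite{ELO}, Nash equilibria are constructed for a fraud detection game in which stopping is costly against both types, and for some parameters the constructed stopping rule is randomized. Threshold equilibria for a game with a hidden controller type are constructed in \cite{BL}. In \cite{EGMSW}, a stopping game with manipulable signals is shown to have a unique equilibrium within a smooth Markov class. The payoffs in these papers differ from those of \cite{HC}, and our results do not cover them. A unique saddle point is obtained in \cite{TSWI} for a detection game with a fixed horizon and deterministic attack signals.

We improve the theorem of \cite{HC} in two directions. First, we remove the Markov, purity and smoothness restrictions from the uniqueness statement. As in \cite{HC}, the attack intensity is determined only up to the blocking time, and we identify a randomized attack with the unrandomized attack that produces the same law of the signal. To our knowledge, this result is new even in the original model. Second, we prove existence, uniqueness and the threshold structure in a model that contains both extensions proposed in \cite{HC}. There are finitely many channels with correlated noise, and the parameters are arbitrary bounded and nondegenerate processes driven by an exogenous public environment (Assumption \ref{ass}). They need not be continuous or Markov. We do require that an innocent user generate a positive flow of business, and we show that uniqueness can fail when this flow is negative.

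Our starting point is that the game is strategically zero-sum in the sense of \cite{MV}. Existence then follows from known ideas: the convexity of sets of Girsanov densities \cite{Benes}, and the minimax approach to randomized stopping \cite{TV}. We also use the continuation value representation of dynamic contract theory \cite{DS}, and the duality between the belief and the informed player's payoff \cite{DeMeyer}. These tools do not give uniqueness, because the payoff is affine in each player's strategy. Uniqueness comes from two further arguments. The first shows that a defender who is indifferent between blocking and continuing can do strictly better by running a short test. The second identifies the attack intensity by reflecting the last piece of the signal path, and it needs no differentiability in time.

Section 2 sets up the model. Section 3 constructs the value function and states the main theorem, which is proved in Section 4. Section 5 gives explicit estimates of the stopping threshold, and Section 6 concludes.

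\section{The Model}

The environment is a filtered probability space $(\Omega^e,\GG,(\GG_t)_{t\ge0},\PP^e)$ that satisfies the usual conditions, with $\GG_0$ trivial. Let $(\Omega,\PP)$ be its product with the $d$-dimensional Wiener space. We write $(e,\omega)$ for a point of $\Omega$ and $B$ for the coordinate Brownian motion. The public filtration $(\FF_t)_{t\geq0}$ is the completed filtration generated by $(\GG_t)$ and $B$. By independence, it is right-continuous. Martingales are taken right-continuous, and ``a.e.'' refers to $dt\otimes\PP$.

The parameters are a $d\times d$ noise matrix $\sigma_t$, the attacker's capacity $M^i_t$ and the unit value of data $v^i_t$ on each channel $i$, and the flow $k_t$ of business generated by an innocent user.

\begin{assumption}\label{ass}
The processes $\sigma,M,v,k$ are $(\GG_t)$-predictable. The matrices $\sigma_t$ and $\sigma_t^{-1}$ are uniformly bounded, and $M^i_t,v^i_t,k_t$ lie between two positive constants.
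\end{assumption}

This assumption is in force unless we say otherwise. We call the parameters \emph{deterministic} if $\Omega^e$ is a single point. The letter $L$ denotes a positive constant that may change from line to line.

The suspect is an attacker with probability $q_0\in(0,1)$, independently of the environment. We use the weak formulation, as in \cite{BL}. The signal is $Y_t=\int_0^t\sigma_s\,dB_s$, and $\PP$ is the law when the suspect is innocent. An \emph{attack strategy} is a predictable process $\Delta$ with $\Delta_t\in K_t:=\prod_i[0,M^i_t]$. It defines a density process
\[
dZ^\Delta_t=Z_t^\Delta\,(\sigma_t^{-1}\Delta_t)\cdot dB_t,\qquad Z^\Delta_0=1 .
\]
On each finite horizon, the law under attack is $\PP^\Delta=Z^\Delta\cdot\PP$. Under this law, $dY_t=\Delta_t\,dt+\sigma_t\,dW_t$ for a Brownian motion $W$. By Bayes' rule, the \emph{suspicion level} $q_t$ and its odds $X_t$ are
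\begin{equation}\label{odds}
q_t=\frac{X_t}{1+X_t},\qquad X_t=x_0Z_t^\Delta,\qquad x_0:=\frac{q_0}{1-q_0}.
\end{equation}

A \emph{blocking strategy} is an adapted, right-continuous, nonincreasing process $S$ with values in $[0,1]$. Here $S_t$ is the probability, given the public history, that the suspect has not been blocked by time $t$. A stopping time $\tau\le\infty$ is identified with $S=1_{[0,\tau)}$. Every $S$ is a mixture of stopping times:
\begin{equation}\label{mixture}
S_t=\int_0^1 1_{\{t<\tau^z\}}\,dz,\qquad \tau^z:=\inf\{t:S_t\le z\}.
\end{equation}

The game also ends at an independent exponential time with rate $r>0$. Until the game ends, the attacker gains $v_t\cdot\Delta_t$ per unit time and the defender loses the same amount. Blocking an innocent user at time $t$ costs the defender the forgone business
\[
l_t:=\E\Big[\int_t^\infty e^{-r(s-t)}k_s\,ds\,\Big|\,\GG_t\Big].
\]
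A constant false alarm cost $l$ corresponds to $k=rl$. The model of \cite{HC} is the case $d=1$, $v=1$, $k=rl$, with $\sigma$ and $M$ constant.

Put $w_t:=e^{-rt}v_t$ and $c_t:=e^{-rt}k_t$, and define
\[
A_t(\Delta,S):=\E\Big[\int_t^\infty S_s\frac{Z_s^\Delta}{Z_t^\Delta}\,w_s\cdot\Delta_s\,ds\,\Big|\,\FF_t\Big],\qquad
C_t(S):=\E\Big[\int_t^\infty S_sc_s\,ds\,\Big|\,\FF_t\Big].
\]
Both are bounded by $Le^{-rt}$ and involve the strategies only on $[t,\infty)$. The attacker's expected profit is $A_0(\Delta,S)$. Since $\E[e^{-r\tau}l_\tau]=\E\int_\tau^\infty c_s\,ds$ for stopping times $\tau$, the defender's expected cost is
\begin{equation}\label{cost}
q_0A_0(\Delta,S)+(1-q_0)\big(l_0-C_0(S)\big).
\end{equation}

\begin{definition}
A pair $(\Delta,S)$ is a Nash equilibrium if the following conditions hold:

(1) (Attacker's optimality) $\Delta$ maximizes $A_0(\cdot,S)$ over all attack strategies.

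(2) (Defender's optimality) $S$ minimizes \eqref{cost} over all blocking strategies, for the given $\Delta$.
\end{definition}

Let $\nu$ be a constant upper bound for $|\sigma_t^{-1}\delta|$ over $\delta\in K_t$, and fix $\kappa>\nu^2$.

\begin{lemma}\label{convex}
The set $\mathcal H$ of processes $H=Z^\Delta\Delta$ is convex and weakly compact in $L^2(e^{-\kappa t}dt\otimes\PP)$. The set $\mathcal S$ of blocking strategies is convex and weakly compact in $L^2(e^{-rt}dt\otimes\PP)$. On these sets, $A_0$ and $C_0$ are affine and weakly continuous in each of $H$ and $S$ separately.
\end{lemma}

\begin{proof}
The set $\mathcal H$ is bounded because $\E(Z_t^\Delta)^2\le e^{\nu^2t}$. It consists exactly of the predictable $H$ in this $L^2$ space such that, a.e. and for all $i$,
\begin{equation}\label{Hset}
0\le H^i_t\le M^i_tZ_t,\qquad\text{where } Z_t=1+\int_0^t(\sigma_s^{-1}H_s)\cdot dB_s .
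\end{equation}
Indeed, given such an $H$, the strategy $\Delta=1_{\{Z>0\}}H/Z$ satisfies $H=Z\Delta$, so $Z=Z^\Delta$. The conditions \eqref{Hset} are convex and closed.

The set $\mathcal S$ is bounded and convex. It is closed, because an a.e. limit of a sequence $S^n\in\mathcal S$ agrees a.e. with the right-continuous regularization of $\limsup_nS^n$.

The payoffs are separately affine. They are separately norm continuous, because the integrals over $[n,\infty)$ are uniformly bounded by $Le^{-rn}$. A norm continuous affine function on a closed convex set is weakly continuous.
\end{proof}

\begin{remark}\label{private}
Private randomization is already covered. Suppose that a player's strategy also depends on a private random device, carried by an extra factor of the probability space. For the defender, we integrate $S$ over the device. For the attacker, we integrate $H=Z^\Delta\Delta$ over the device, and the stochastic Fubini theorem shows that \eqref{Hset} is preserved. The averaged strategy gives the same joint law of the environment, the signal and the blocking time, and the same payoffs, against every opposing strategy. We identify a randomized strategy with its average.
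\end{remark}

\section{Equilibrium Analysis}

\subsection{Derivation of the Value Function and the Candidate Strategies}

For $x\geq 0$, define
\[
J_t(x;\Delta,S):=xA_t(\Delta,S)-C_t(S).
\]
The cost \eqref{cost} equals $(1-q_0)(l_0+J_0(x_0;\Delta,S))$, and $C_0(S)$ does not depend on $\Delta$. Hence the Nash equilibria are exactly the saddle points of
\begin{equation}\label{J}
J_0(x_0;\Delta,S)=\E\int_0^\infty S_t\,(X_t\,w_t\cdot\Delta_t-c_t)\,dt,
\end{equation}
with the attacker maximizing. In particular, equilibria are \emph{interchangeable}: if $(\Delta,S)$ and $(\Delta',S')$ are equilibria, then so is $(\Delta,S')$.

Let $\bar k:=\sup|k|$ and $\bar b:=\bar k(2+\nu^2/r)/\inf(v\cdot M)$.

\begin{proposition}\label{value}
There is a $(\GG_t)$-adapted random field $u(t,x)$, $t,x\ge0$, with the following properties.

(1) For each $(t,x)$, there are strategies $\Delta^{t,x},S^{t,x}$ on $[t,\infty)$ such that, for all $\Delta$ and $S$,
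\begin{equation}\label{saddle}
J_t(x;\Delta,S^{t,x})\le u(t,x)\le J_t(x;\Delta^{t,x},S)\quad\text{a.s.}
\end{equation}

(2) The field $u$ is right-continuous in $t$. It is nondecreasing, concave and uniformly Lipschitz in $x$.

(3) We have $u(t,0)\le-e^{-rt}l_t$, and $u(t,x)=0$ for $x\ge\bar b$.

\noindent These statements remain true if $k$ is bounded but not necessarily positive.
\end{proposition}

\begin{proof}
(1) Call a strategy on $[t,\infty)$ \emph{fresh} if it depends only on the environment and on the increments of $B$ after $t$. Lemma \ref{convex} applies to fresh strategies, with $Z^\Delta/Z^\Delta_t$ in place of $Z^\Delta$. A separately affine and separately continuous function on a product of compact convex sets has a saddle point \cite{Sion}. Thus $\E J_t(x;\cdot,\cdot)$ has a saddle point $(\Delta^{t,x},S^{t,x})$ among fresh strategies. Set $u(t,x):=J_t(x;\Delta^{t,x},S^{t,x})$, which is $\GG_t$-measurable by independence.

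An arbitrary strategy is a fresh strategy randomized by the device $B|_{[0,t]}$. By Remark \ref{private}, the pair is a saddle point of $\E J_t$ among all strategies. If an inequality in \eqref{saddle} failed on a set in $\FF_t$ of positive probability, deviating only on that set would be profitable. This proves \eqref{saddle}.

(2) By \eqref{saddle},
\[
u(t,y)\le J_t(y;\Delta^{t,y},S^{t,x})\le u(t,x)+(y-x)A_t(\Delta^{t,y},S^{t,x}).
\]
This gives monotonicity and the Lipschitz bound. For $x=\lambda x_1+(1-\lambda)x_2>0$, let the attacker mix $\Delta^{t,x_1}$ and $\Delta^{t,x_2}$ with probabilities $\lambda x_1/x$ and $(1-\lambda)x_2/x$. Playing this mixture against $S^{t,x}$ gives $u(t,x)\ge\lambda u(t,x_1)+(1-\lambda)u(t,x_2)$.

Let $s<t\le s+1$. The attacker can play $0$ on $[s,t]$ and then $\Delta^{t,x}$. Therefore $u(t,x)-\int_0^t|c_z|\,dz$ is a $(\GG_t)$-supermartingale. The defender can wait until $t$ and then play $S^{t,x}$. Since $\E|Z^\Delta_t/Z^\Delta_s-1|\le L\sqrt{t-s}$, this gives
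\[
\E u(s,x)\le \E u(t,x)+L(1+x)\sqrt{t-s}.
\]
So the supermartingale has a continuous mean, and hence a right-continuous version. We take such versions for rational $x$ and extend them by Lipschitz continuity.

(3) The choices $S\equiv0$ and $S\equiv1$ give $u\le0$ and $u(t,0)\le-e^{-rt}l_t$. Let $\psi(x):=-\frac{\bar k}{r}((1-x/\bar b)^+)^2$, which has a Lipschitz derivative. Take $\Delta=M$, $X_s=\bar bZ^M_s/Z_t^M$ and $z=X_s/\bar b$. When $z<1$, the drift of
\[
e^{-rs}\psi(X_s)+\int_t^s(X_a\,w_a\cdot M_a-c_a)\,da
\]
is at least $e^{-rs}\bar k\big[(1-z)^2-\nu^2z^2/r+(2+\nu^2/r)z-1\big]\ge0$. The drift is also nonnegative when $z\ge1$. Since $\psi\le0=\psi(\bar b)$, optional sampling and \eqref{mixture} give $J_t(\bar b;M,S)\ge0$ for every $S$. Hence $u(t,\bar b)=0$.
\end{proof}

To motivate the next definitions, suppose for a moment that the parameters are deterministic and $u$ is smooth. Dynamic programming in \eqref{J} suggests
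\[
\min\Big\{-u,\;\; u_t-c_t+x\max_{\delta\in K_t}\big(w_t\cdot\delta+\tfrac12xu_{xx}|\sigma_t^{-1}\delta|^2\big)\Big\}=0 .
\]
This equation is not used in any proof, but the strategies it suggests can be defined in general. We say that $u_{xx}(t,x)$ \emph{exists} if the right derivative of $u(t,\cdot)$ has a finite derivative at $x$. By concavity, this holds for Lebesgue-almost every $x$. Define
\begin{equation}\label{pdef}
b_t:=\min\{x:u(t,x)=0\}\in(0,\bar b],\qquad p_t:=\frac{b_t}{1+b_t},
\end{equation}
and, with $x=q/(1-q)$,
\begin{equation}\label{adef}
\alpha(t,q):=\begin{cases}\displaystyle\argmax_{\delta\in K_t}\big(w_t\cdot\delta+\tfrac12xu_{xx}(t,x)|\sigma_t^{-1}\delta|^2\big)&\text{if $u_{xx}(t,x)$ exists},\\ 0&\text{otherwise}.\end{cases}
\end{equation}
The maximizer is unique. Indeed, the objective is strictly concave if $u_{xx}<0$, and the maximizer is $M_t$ if $u_{xx}=0$. Both $p_t$ and $\alpha(t,\cdot)$ are $\GG_t$-measurable. They depend neither on the prior nor on the signal noise.

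\subsection{Characterization of the Unique Equilibrium}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $q_0\in(0,1)$.

(1) A Nash equilibrium exists.

(2) There is a stopping time $\tau$ such that $S=1_{[0,\tau)}$ in every Nash equilibrium $(\Delta,S)$. The attack strategies of any two Nash equilibria agree a.e. on $\{t<\tau\}$.

(3) In every Nash equilibrium,
\[
\tau=\inf\{t\ge0:q_t\ge p_t\}\quad\text{a.s.},\qquad \Delta_t=\alpha(t,q_t)\quad\text{a.e. on }\{t<\tau\}.
\]

(4) If the parameters are deterministic and have a common period, then $p$ and $\alpha$ have that period. If the parameters are constant, then $p$ and $\alpha$ do not depend on time.
\end{theorem}

\begin{proof}
Part (1) is \eqref{saddle} at $(0,x_0)$. Parts (2) and (3) are Propositions \ref{pure}, \ref{threshold}, \ref{feedback} and \ref{attackunique} in Section 4. If $\Pi$ is a period, a time shift gives $u(t+\Pi,x)=e^{-r\Pi}u(t,x)$ and $w_{t+\Pi}=e^{-r\Pi}w_t$. This proves (4).
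\end{proof}

The restriction to $\{t<\tau\}$ cannot be removed. After $\tau$, the attack intensity only has to deter the defender from waiting, and it is not unique even in \cite{HC}.

\begin{remark}
If the channels are independent, so that $\sigma_t$ is diagonal, then the first case of \eqref{adef} reads
\[
\alpha^i(t,q)=\min\big\{M^i_t,\; v^i_t(\sigma_t^{ii})^2/\gamma\big\},\qquad \gamma=-e^{rt}xu_{xx}(t,x),
\]
with $1/0=\infty$. The attacker thus spreads her activity over the unsaturated channels in proportion to the value of the data times the variance of the noise.
\end{remark}

We now return to the original model. Let $\varphi(y):=\frac2{\sqrt\pi}\int_0^ye^{-z^2}dz$.

\begin{corollary}\label{cor}
Let $d=1$, $v=1$ and $k=rl$, with $\sigma,M,l$ positive constants. Put
\[
a=\tfrac12\Big(\sqrt{1+\tfrac{8r\sigma^2}{M^2}}-1\Big),\qquad y_*=\tfrac{(1-a)M}{2\sigma\sqrt r},\qquad c_*=\varphi(y_*)+\tfrac{2\sigma\sqrt r}{M\sqrt\pi}e^{-y_*^2}.
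\]
In every Nash equilibrium, the defender blocks at the first time that $X_t\ge b$, and $\Delta_t=f(X_t)$ a.e. before that time. Here $b$ and $f$ are as follows.

(1) If $r\sigma^2\ge M^2$, then $b=\frac{(1+a)rl}{aM}$ and $f\equiv M$.

(2) If $r\sigma^2<M^2$, then $b=c_*l\sqrt{\pi r}/\sigma$ and, for $x\le b$,
\[
f(x)=\begin{cases}M&\text{if }c_*(1-x/b)\ge\varphi(y_*),\\ \frac{2rl}{x}\exp\big(-\varphi^{-1}(c_*(1-x/b))^2\big)&\text{otherwise}.\end{cases}
\]
\end{corollary}

\begin{proof}
Set $f(x)=f(b)$ for $x>b$. This is the pair of \cite[Theorem 3.3]{HC}, written in terms of odds. By \cite[Proposition 4.1]{HC}, its attack intensity is optimal among all progressively measurable intensities with values in $[0,M]$, and its blocking time is optimal among all stopping times. By \eqref{mixture}, it is a Nash equilibrium. Now apply Theorem \ref{main}(2).
\end{proof}

The next result shows that the sign of $k$ matters. Uniqueness fails if the discounted false alarm cost increases at a positive rate on some interval.

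\begin{proposition}\label{sharp}
Let the parameters be deterministic and satisfy Assumption \ref{ass}, except that $k$ is only bounded. Suppose that $l_t>0$ for all $t$, and that $\sup_Ik<0$ on a bounded open interval $I$. Then, for almost every $t\in I$, the game that starts at $t$ with prior $p_t$ has a continuum of Nash equilibria in which the defender randomizes, and these give the attacker different profits.
\end{proposition}

\begin{proof}
Choose $\eps>0$ with $c\le-\eps$ on $I$. Let $t<t+h$ be in $I$, let $x<b_t$, and put $S=S^{t,x}$. Let the attacker play $0$ until $t+h$ and then $\Delta^{t+h,x}$. We apply \eqref{saddle} at time $t$, and at time $t+h$ to $S/S_{t+h}$ on $\{S_{t+h}>0\}$. This gives
\[
0>u(t,x)\ge \E[S_{t+h}]\,\big(\eps h+u(t+h,x)\big).
\]
Hence $u(t+h,b_t)\le-\eps h$, so $b$ is increasing on $I$. By concavity, the slope of $u(t+h,\cdot)$ on $[0,b_t]$ is at least $\eps h/(b_{t+h}-b_t)$. At almost every $t$, the function $b$ has a finite derivative. For such $t$ we let $h\downarrow0$, and find that the slope of $u(t,\cdot)$ on $[0,b_t]$ is at least some $\delta>0$.

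For $x<b_t$, put $A=A_t(\Delta^{t,b_t},S^{t,x})$ and $C=C_t(S^{t,x})$. By \eqref{saddle}, $b_tA-C\ge0$ and $xA-C\le-\delta(b_t-x)$. Hence $A\ge\delta$ and $C\ge x\delta$. Let $\bar S$ be a weak limit point of $S^{t,x}$ as $x\uparrow b_t$. Then $C_t(\bar S)>0$, and $J_t(b_t;\Delta,\bar S)\le0=u(t,b_t)$ for all $\Delta$. Therefore $(\Delta^{t,b_t},\lambda\bar S)$ is a saddle point for every $\lambda\in[0,1]$. It gives the attacker $\lambda C_t(\bar S)/b_t$.
\end{proof}

\section{Proof of Theorem \ref{main}}

We begin with two lemmas, one on surgery of Brownian paths and one on the attacker's continuation value. Propositions \ref{pure} and \ref{threshold} then determine the defender's strategy. Propositions \ref{feedback} and \ref{attackunique} determine the attacker's strategy.

Every optional process $R$ is indistinguishable from one that satisfies
\begin{equation}\label{nonant}
R_t(e,\omega)=R_t(e,\omega_{\cdot\wedge t})\quad\text{for all }(t,e,\omega).
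\end{equation}
To see this, enlarge the filtration by $\GG$ at time $0$. All martingales of the enlarged filtration are continuous, so $R$ is predictable for it. Hence $R$ is indistinguishable from a process that is predictable for the uncompleted enlarged filtration, and such a process satisfies \eqref{nonant}. We always use these versions.

We need two operations on paths. Neither changes the environment.

\emph{Splicing.} Extend the probability space by an independent $d$-dimensional Brownian motion $\tilde B$, and let $(\tilde\FF_t)$ be the completed joint filtration. For a $\{0,1\}$-valued $(\tilde\FF_t)$-predictable process $I$, set
\[
B^*:=\int(1-I)\,dB+\int I\,d\tilde B,\qquad R^*_t:=R_t(e,B^*).
\]
By L\'evy's theorem, $B^*$ is a Brownian motion for $(\tilde\FF_t\vee\GG)$. Thus $(e,B^*)$ has law $\PP$.

\emph{Reflection.} For $h>0$, let $R^h_t$ be $R_t$ evaluated at the path that equals $\omega$ up to time $t':=(t-h)^+$ and equals $2\omega_{t'}-\omega$ afterwards. For each $t$, this transformation preserves $\PP$. Put $\xi^h_t:=2h^{-1/2}(B_t-B_{t'})$.

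\begin{lemma}\label{surgery}
Let $m$ be a square-integrable $(\FF_t)$-martingale on $[0,n]$, with $d[m,B]_t=\eta_t\,dt$.

(1) The process $m^*$ is an $(\tilde\FF_t)$-martingale, and $d[m^*,B]_t=(1-I_t)\eta_t^*\,dt$.

(2) Let $R_t=m_t+\int_0^tg_s\,ds$, where $g$ is progressively measurable and $\E\int_0^ng_s^2\,ds<\infty$. As $h\downarrow0$, the family $h^{-1/2}(R-R^h)$ is bounded in $L^2([0,n]\times\Omega)$, and
\[
h^{-1/2}(R_t-R^h_t)-\eta_t\cdot\xi^h_t\to0\quad\text{in }L^1([0,n]\times\Omega).
\]
\end{lemma}

\begin{proof}
Call $m$ \emph{simple} if $m=m^e\,\mathcal E(\int f\cdot dB)$, where $m^e$ is a bounded $(\GG_t)$-martingale, $f$ is a deterministic step function, and $\mathcal E$ is the stochastic exponential. By independence, $m^e$ is an $(\tilde\FF_t)$-martingale with $[m^e,B]=[m^e,\tilde B]=0$. So $\eta=mf$ a.e. The terminal values of simple martingales span a dense subspace of $L^2(\FF_n)$. For every $m$, we have $\E\int_0^n|\eta_t|^2dt\le\E m_n^2$.

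(1) If $m$ is simple, then $m^*=m^e\,\mathcal E(\int f\cdot dB^*)$, and the claim follows from the product rule. Since $(e,B^*)$ has law $\PP$, the claim passes to $L^2$ limits.

(2) Since $R_{t'}$ is unchanged by the reflection, $\E|R_t-R_t^h|^2\le4\E|R_t-R_{t'}|^2$. We apply this to the two parts of $R$ separately. The drift part contributes $O(\sqrt h)$ to the $L^2$ norm of $h^{-1/2}(R-R^h)$. For the martingale part,
\[
\int_0^n\E|m_t-m_{t'}|^2dt\le h\,\E m_n^2 .
\]
This proves the $L^2$ bound. Together with the Cauchy--Schwarz inequality, it also shows that the linear maps $m_n\mapsto h^{-1/2}(m-m^h)-\eta\cdot\xi^h$ are bounded from $L^2(\FF_n)$ to $L^1([0,n]\times\Omega)$, uniformly in $h$. So it suffices to treat simple $m$. In that case,
\[
m^h_t=m_t\exp(-\sqrt h\,f_t\cdot\xi^h_t)
\]
outside a set of times of measure $O(h)$. A Taylor expansion finishes the proof.
\end{proof}

\begin{lemma}\label{attacker}
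Let $\Delta$ be a best response to $S$, and let $V$ be the right-continuous version of $A_t(\Delta,S)$. There are a predictable process $\beta$ and a martingale $N$, both square-integrable on finite horizons, such that $[N,B]=0$ and
\begin{equation}\label{dV}
dV_t=-g_t\,dt-\beta_t\cdot dY_t+dN_t,\qquad g_t:=\max_{\delta\in K_t}(S_tw_t-\beta_t)\cdot\delta\ge0 .
\end{equation}
The maximum is attained at $\delta=\Delta_t$ a.e. Moreover, $A_t(\Delta',S)\le V_t$ for every $\Delta'$. For every stopping time $\rho$, we have $V_\rho>0$ a.s. on $\{\rho<\infty,\,S_\rho>0\}$.
\end{lemma}

\begin{proof}
The process $V+\int Sw\cdot\Delta\,dt$ is a bounded $\PP^\Delta$-martingale. Write its Kunita--Watanabe decomposition as $V_0-\int\beta\cdot\sigma\,dW+N$, with $[N,W]=0$. Then $[N,Z^\Delta]=0$, so $N$ is also a local $\PP$-martingale, and
\[
dV=-(Sw-\beta)\cdot\Delta\,dt-\beta\cdot dY+dN .
\]
Since $V$ is bounded, It\^o's formula for $V^2$ gives
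\[
\E\Big[\int_0^n|\sigma^\top\beta|^2dt+[N]_n\Big]\le L+L\,\E\int_0^n(1+|\beta|)\,dt
\]
along a localizing sequence. This proves square integrability.

For any strategy $\Delta'$, the process
\begin{equation}\label{super}
Z^{\Delta'}_tV_t+\int_0^tS_sZ_s^{\Delta'}w_s\cdot\Delta'_s\,ds
\end{equation}
has drift $Z^{\Delta'}(Sw-\beta)\cdot(\Delta'-\Delta)$. Its local martingale part is a martingale by the Burkholder--Davis--Gundy inequality. Choose $\Delta'$ with components $M^i1_{\{Sw^i>\beta^i\}}$ a.e. Then the drift equals $Z^{\Delta'}(g-(Sw-\beta)\cdot\Delta)\ge0$. Its expected integral over $[0,\infty)$ is $A_0(\Delta',S)-V_0\le0$. Hence $g=(Sw-\beta)\cdot\Delta$ a.e.

It follows that \eqref{super} is a nonnegative supermartingale for every $\Delta'$, which gives $A_t(\Delta',S)\le V_t$. Taking $\Delta'=M$, we obtain
\[
Z^M_\rho V_\rho\ge\E\Big[\int_\rho^\infty S_tZ_t^M\,w_t\cdot M_t\,dt\,\Big|\,\FF_\rho\Big].
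\]
Since $S$ is right-continuous, the right side is positive on $\{\rho<\infty,\,S_\rho>0\}$.
\end{proof}

For an equilibrium $(\Delta,S)$, we use $X$ from \eqref{odds} and $V,\beta,g$ from Lemma \ref{attacker}. We write $C_t$ for the right-continuous version of $C_t(S)$.

The idea of the next proof is as follows. Suppose that the defender is willing to block, but may also continue. He can instead feed his continuation strategy a simulated signal for a short time, and use the real signal to decide whether to resume that strategy. The test can be tuned so that the attacker gains nothing from the delay, while the innocent user keeps generating business.

\begin{proposition}\label{pure}
Let $(\Delta,S)$ be a Nash equilibrium, and let the stopping time $\rho$ be a best response to $\Delta$. Then $S_\rho=0$ a.s. on $\{\rho<\infty\}$. Consequently, there is a stopping time $\tau$ such that $S=1_{[0,\tau)}$ in every Nash equilibrium.
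\end{proposition}

\begin{proof}
Suppose that the first assertion fails. By Lemma \ref{attacker}, there is $\eps>0$ such that $\Lambda:=\{\rho<\infty,\,V_\rho>\eps\}$ has positive probability. The defender cannot gain by replacing $S$ with $0$ from time $\rho$ onwards on $\Lambda$. Therefore
\begin{equation}\label{cont}
\E\big[1_\Lambda(X_\rho V_\rho-C_\rho)\big]=\E\Big[1_\Lambda\int_\rho^\infty S_t(X_tw_t\cdot\Delta_t-c_t)\,dt\Big]\le0 .
\end{equation}
We construct a response to $\Delta$ that is strictly better than $\rho$.

\medskip
{\bf Step 1: The deviation.} Let $V^\circ$ be obtained from $V$ by splicing with $1_{(\rho,\infty)}$. Off $\Lambda$, set $\rho':=\rho$. On $\Lambda$, set
\[
\rho':=(\rho+1)\wedge\inf\Big\{t\ge\rho:\ V^\circ_t<\eps\ \text{ or }\ \Big|\int_\rho^tw_s\cdot dY_s\Big|\ge\frac\eps4\Big\}.
\]
This is an $(\tilde\FF_t)$-stopping time. By \eqref{nonant}, $V^\circ_\rho=V_\rho$. Right-continuity then gives $\rho'>\rho$ on $\Lambda$.

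From now on, a star denotes splicing with $I=1_{(\rho,\rho']}$. By \eqref{nonant}, on $\Lambda$ we have
\begin{equation}\label{match}
V^*_\rho=V_\rho,\qquad C^*_\rho=C_\rho,\qquad V^*_t=V^\circ_t\ge\eps\quad\text{for }\rho\le t<\rho'.
\end{equation}
Define
\[
\lambda_t:=\frac12-\frac1\eps\int_0^tI_s\,w_s\cdot dY_s\in\Big[\frac14,\frac34\Big],\qquad
\hat S_t:=\begin{cases}1,&t<\rho',\\ 1_\Lambda\lambda_tS^*_t,&t\ge\rho'.\end{cases}
\]
The process $\lambda$ is constant after $\rho'$, so $\hat S$ is nonincreasing. It is a blocking strategy with private device $\tilde B$, which is allowed by Remark \ref{private}. The processes $X$, $Y$ and $\Delta$ below are evaluated at the real path $B$.

\medskip
{\bf Step 2: The loss from the attack.} The parameters are unchanged by splicing. By \eqref{dV} and Lemma \ref{surgery}(1), the process $V^*+\int g^*dt$ is a martingale, and
\[
g^*=\max_{\delta\in K}(S^*w-\beta^*)\cdot\delta,\qquad d[V^*,X]=-(1-I)X\,\beta^*\cdot\Delta\,dt,\qquad [V^*,\lambda]=0 .
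\]
Also, $d[\lambda,X]=-\eps^{-1}IX\,w\cdot\Delta\,dt$. Hence the drift of $\lambda XV^*$ is
\[
-\lambda Xg^*-\eps^{-1}IV^*X\,w\cdot\Delta-(1-I)\lambda X\,\beta^*\cdot\Delta .
\]
On $(\rho,\rho')$, this is at most $-Xw\cdot\Delta$ by \eqref{match}. After $\rho'$, it is at most $-\lambda S^*Xw\cdot\Delta$, because $\Delta_t\in K_t$. So on $\Lambda$ and from time $\rho$ onwards, $\lambda XV^*+\int_\rho^\cdot\hat SXw\cdot\Delta\,dt$ is a nonnegative local supermartingale. By Fatou's lemma,
\begin{equation}\label{loss}
\E\Big[1_\Lambda\int_\rho^\infty\hat S_tX_t\,w_t\cdot\Delta_t\,dt\Big]\le\frac12\E[1_\Lambda X_\rho V_\rho].
\end{equation}

\medskip
{\bf Step 3: The business retained.} The process $C+\int Sc\,dt$ is a bounded martingale. By Lemma \ref{surgery}(1), so is $C^*+\int S^*c\,dt$, and $[C^*,\lambda]=0$. Hence $\lambda C^*+\int\lambda S^*c\,dt$ is a bounded martingale. We have $C^*_t\to0$ as $t\to\infty$, and $\hat S-\lambda S^*\ge\frac14$ on $[\rho,\rho')$. Therefore
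\begin{equation}\label{business}
\E\Big[1_\Lambda\int_\rho^\infty\hat S_tc_t\,dt\Big]\ge\frac12\E[1_\Lambda C_\rho]+\frac14\E\Big[1_\Lambda\int_\rho^{\rho'}c_t\,dt\Big]>\frac12\E[1_\Lambda C_\rho].
\end{equation}
Combining \eqref{cont}, \eqref{loss} and \eqref{business}, we get $J_0(x_0;\Delta,\hat S)<J_0(x_0;\Delta,1_{[0,\rho)})$. This contradicts the optimality of $\rho$, and the first assertion is proved.

\medskip
{\bf Step 4: Purity and uniqueness.} By \eqref{mixture} and linearity, $\tau^z$ is a best response to $\Delta$ for almost every $z$. For such $z$, the first assertion shows that $S$ a.s. takes no value in $(0,z]$. Letting $z\uparrow1$ along a sequence, we obtain $S=1_{[0,\tau)}$ for a stopping time $\tau$.

Let $\tau'$ be the blocking time of another equilibrium. By interchangeability, $\tau'$ is a best response to $\Delta$. The first assertion gives $\tau\le\tau'$, and symmetry gives $\tau=\tau'$.
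\end{proof}

\begin{proposition}\label{threshold}
In every Nash equilibrium, almost surely, for all $t<\tau$,
\begin{equation}\label{envelope}
u(t,x)\le xV_t-C_t\quad\text{for all }x\ge0,\qquad u(t,X_t)=X_tV_t-C_t .
\end{equation}
Moreover, $\tau=\inf\{t:q_t\ge p_t\}$ a.s.
\end{proposition}

\begin{proof}
Fix $t$. By \eqref{saddle} and Lemma \ref{attacker}, $u(t,x)\le J_t(x;\Delta^{t,x},S)\le xV_t-C_t$. For $\eps>0$, let $\check S^{t,\eps}$ be the strategy on $[t,\infty)$ that equals $S^{t,j\eps}$ on $\{j\eps\le X_t<(j+1)\eps\}$, for $j=0,1,\dots$. Then
\begin{equation}\label{near}
J_t(X_t;\Delta,\check S^{t,\eps})\le u(t,X_t)+L\eps .
\end{equation}
The defender may switch to $\check S^{t,\eps}$ on any $\FF_t$-measurable subset of $\{t<\tau\}$. His optimality gives $X_tV_t-C_t\le u(t,X_t)+L\eps$ a.s. on $\{t<\tau\}$. This proves \eqref{envelope} for fixed $t$, and right-continuity extends it to all $t<\tau$.

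Next, let $\tau_n:=2^{-n}(\lfloor2^n\tau\rfloor+1)$. The defender may wait until $\tau_n$ and then use $\check S^{t,\eps}$ on $\{\tau_n=t\}$. By his optimality and \eqref{near}, after letting $\eps\downarrow0$,
\[
0\le\E\Big[1_{\{\tau<\infty\}}\Big(\int_\tau^{\tau_n}(X_tw_t\cdot\Delta_t-c_t)\,dt+u(\tau_n,X_{\tau_n})\Big)\Big].
\]
Let $n\to\infty$. Since $u$ is bounded and nonpositive, dominated convergence and Proposition \ref{value}(2) give $u(\tau,X_\tau)=0$ a.s. on $\{\tau<\infty\}$. Therefore
\[
\rho:=\inf\{t:q_t\ge p_t\}=\inf\{t:u(t,X_t)=0\}\le\tau .
\]
On $\{\rho<\tau\}$, right-continuity and \eqref{envelope} give $X_\rho V_\rho-C_\rho=u(\rho,X_\rho)=0$. So $\rho$ and $\tau$ have the same cost against $\Delta$, and $\rho$ is a best response. Proposition \ref{pure} gives $\rho\ge\tau$.
\end{proof}

\begin{proposition}\label{feedback}
In every Nash equilibrium, $\Delta_t=\alpha(t,q_t)$ a.e. on $\{t<\tau\}$.
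\end{proposition}

\begin{proof}
Fix $n$, and let $\mu=dt\otimes\PP$ on $[0,n]\times\Omega$. Let $\Gamma$ be the measurable subset on which $t<\tau$ and $u_{xx}(t,X_t)$ exists.

\medskip
{\bf Step 1:} We show that
\begin{equation}\label{chain}
-\sigma_t^\top\beta_t=u_{xx}(t,X_t)\,X_t\,\sigma_t^{-1}\Delta_t\quad\text{a.e. on }\Gamma .
\end{equation}
By \eqref{envelope}, $V_t$ is a supergradient of $u(t,\cdot)$ at $X_t$ when $t<\tau$. Reflection preserves $\PP$ and does not change $u$. Hence $V^h_t$ is a supergradient of the same function at $X^h_t$, unless the reflected path is blocked by time $t$. If $t<\tau$, the latter can happen only when the reflected path is blocked during $(t-h,t]$. This exceptional set has measure at most $\mu(t-h<\tau\le t)\le h$.

If $u_{xx}(t,x)$ exists, then every supergradient at $y$ equals $u_x(t,x)+u_{xx}(t,x)(y-x)+o(|y-x|)$ as $y\to x$. By Lemma \ref{surgery}(2), $h^{-1/2}(X-X^h)$ is bounded in $L^2(\mu)$. It follows that
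\[
h^{-1/2}\big(V_t-V^h_t-u_{xx}(t,X_t)(X_t-X^h_t)\big)\to0\quad\text{in $\mu$-measure on }\Gamma .
\]
Let $\chi$ be the difference of the two sides of \eqref{chain} on $\Gamma$, and let $\chi=0$ elsewhere. Applying Lemma \ref{surgery}(2) to $V$ and to $X$, we obtain $\chi_t\cdot\xi^h_t\to0$ in $\mu$-measure.

For fixed $t>0$, the variable $\chi_t$ is measurable with respect to the completion of $\bigvee_{h>0}(\GG\vee\FF_{(t-h)^+})$. So it is a limit in probability of variables that are independent of $\xi^h_t$. Hence $(\chi_t,\xi^h_t)$ converges in law to $(\chi_t,\xi)$, where $\xi$ is a nondegenerate Gaussian vector independent of $\chi_t$. We conclude that $\int_0^n\E[1\wedge|\chi_t\cdot\xi|]\,dt=0$, and so $\chi=0$ a.e.

\medskip
{\bf Step 2:} By Lemma \ref{attacker} and \eqref{chain}, a.e. on $\Gamma$ the vector $\Delta_t$ maximizes
\[
\delta\mapsto\big(w_t+X_tu_{xx}(t,X_t)(\sigma_t\sigma_t^\top)^{-1}\Delta_t\big)\cdot\delta
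\]
over $K_t$. This is the first-order condition of the concave problem in \eqref{adef}. Hence $\Delta_t=\alpha(t,q_t)$ a.e. on $\Gamma$.

\medskip
{\bf Step 3:} It remains to show that $\Delta_t=0$ a.e. where $u_{xx}(t,X_t)$ does not exist. We use Krylov's estimate \cite[Chapter 2, Section 2]{Krylov} in the following form. Let $X=x_0+\int\zeta\cdot dB$ be real-valued, and let $\rho$ be its exit time from a bounded interval. Then there is a constant $L$ such that
\[
\E\int_0^{\rho\wedge n}|\zeta_t|\,f(t,X_t)\,dt\le L\|f\|_{L^2([0,n]\times\mathbb R)}\quad\text{for all Borel }f\ge0 .
\]
For $\PP^e$-almost every $e$, the process $X(e,\cdot)$ has this form on the Wiener space, with $\zeta=X\sigma^{-1}\Delta$. With $e$ fixed, the set of $(t,x)$ at which $u_{xx}$ does not exist is a deterministic Borel set of Lebesgue measure zero. Taking $f$ to be its indicator proves the claim.
\end{proof}

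\begin{proposition}\label{attackunique}
If $(\Delta^1,S)$ and $(\Delta^2,S)$ are Nash equilibria, then $\Delta^1=\Delta^2$ a.e. on $\{t<\tau\}$.
\end{proposition}

\begin{proof}
Let $X^1,X^2$ be the two odds processes. The equal mixture of the two attack strategies is
\[
\Delta=\frac{X^1\Delta^1+X^2\Delta^2}{X^1+X^2},\qquad\text{with odds } X=\frac{X^1+X^2}{2}.
\]
Since \eqref{J} is affine in $H$, the pair $(\Delta,S)$ is also an equilibrium. By Lemma \ref{attacker}, the three equilibria have the same process $V$. They also have the same process $C$.

On $\{t<\tau,\,X^1_t\ne X^2_t\}$, \eqref{envelope} shows that the concave function $u(t,\cdot)$ touches the same supporting line at $X^1_t$ and at $X^2_t$. So it is affine between these points, and $u_{xx}(t,X_t)=0$. Proposition \ref{feedback} gives $\Delta=M$ a.e. on this set. Since $\Delta^1,\Delta^2\le M$ componentwise, we get $\Delta^1=\Delta^2=M$ there.

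By the occupation times formula, the quadratic variation of the continuous martingale $X^1-X^2$ does not charge $\{X^1=X^2\}$. Hence $X^1\Delta^1=X^2\Delta^2$ a.e. on this set, and again $\Delta^1=\Delta^2$.
\end{proof}

\section{Estimation of the Stopping Threshold $p_t$}

We do not have a closed form for the threshold \eqref{pdef} in general. In this section we show that an explicit formula approximates it when the capacities are large, which is the regime used for calibration in \cite{HC}. Define
\[
\Sigma_t(s):=\int_0^se^{-2rz}\,|\sigma_{t+z}^\top v_{t+z}|^2\,dz,\qquad
\hat b_t:=\sqrt{\frac2\pi}\;\E\Big[\int_0^\infty\frac{e^{-rs}k_{t+s}}{\sqrt{\Sigma_t(s)}}\,ds\,\Big|\,\GG_t\Big].
\]

\begin{proposition}
Let Assumption \ref{ass} hold.

(1) For every $t$, we have $\hat b_t\le \frac{p_t}{1-p_t}\le\bar b$ a.s.

(2) Suppose that the parameters are deterministic and that $\sigma_t\sigma_t^\top v_t$ has nonnegative entries, as it does for independent channels. If $\underline M:=\inf_{t,i}M^i_t\ge1$, then
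\[
0\le\frac{p_t}{1-p_t}-\hat b_t\le Le^{-\underline M^2/L}\quad\text{for all }t.
\]
Here $L$ depends only on $d$, $r$ and the bounds for $\sigma,\sigma^{-1},v,k$ in Assumption \ref{ass}.
\end{proposition}

\begin{proof}
For $y\ge0$, let
\[
\Psi_t(y):=\int_0^\infty e^{-rs}k_{t+s}\,\varphi\Big(\frac{y}{\sqrt{2\Sigma_t(s)}}\Big)ds .
\]
This function is concave and increasing, with $\Psi_t(0)=0$ and $\E[\Psi_t'(0)|\GG_t]=\hat b_t$.

(1) The upper bound is in \eqref{pdef}. For the lower bound, let the defender block when $\int_t^\cdot w\cdot dY$ first reaches $e^{-rt}y$. Under $\PP^\Delta$, this integral differs from $\int_t^\cdot w\cdot\Delta\,ds$ by a martingale. Hence $A_t\le e^{-rt}y$ for every $\Delta$. The reflection principle, applied conditionally on the environment, gives $C_t=e^{-rt}\E[\Psi_t(y)|\GG_t]$. By \eqref{saddle},
\[
e^{rt}u(t,x)\le xy-\E[\Psi_t(y)|\GG_t]\quad\text{for all }x .
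\]
Take $x=b_t$, divide by $y$, and let $y\downarrow0$.

(2) {\bf Step 1: Estimates for $\Psi_t$.} For $y>0$,
\[
\Psi_t'(y)=\sqrt{\tfrac2\pi}\int_0^\infty \frac{e^{-rs}k_{t+s}}{\Sigma_t(s)^{1/2}}\,e^{-y^2/(2\Sigma_t(s))}ds,\qquad
-\Psi_t''(y)=\sqrt{\tfrac2\pi}\int_0^\infty \frac{y\,e^{-rs}k_{t+s}}{\Sigma_t(s)^{3/2}}\,e^{-y^2/(2\Sigma_t(s))}ds .
\]
Since $\Sigma_t(s)$ is comparable to $s\wedge1$, uniformly in $t$, we have
\[
|\Psi_t''|\le L,\qquad \Psi_t'(1)\ge1/L,\qquad \Psi'_t(y)\le Le^{-y^2/L}.
\]
The ratio $|\Psi_t''(y)|/(y\Psi_t'(y))$ is an average of $1/\Sigma_t$ with weights tilted by $e^{-y^2/(2\Sigma_t)}$, so it is nonincreasing in $y$. Hence $|\Psi_t''(y)|\le L(1\vee y)\Psi'_t(y)$. For a fixed constant $L_0$, the expression $L_0|\Psi''_t(y)|/\underline M-\Psi_t'(y)$ can therefore be positive only if $1\vee y\ge\underline M/L$. The Gaussian bound on $\Psi_t'$ then gives
\begin{equation}\label{tail}
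\frac{L_0}{\underline M}|\Psi_t''(y)|-\Psi'_t(y)\le\eps:=Le^{-\underline M^2/L}\quad\text{for all }t\ge0,\ y>0 .
\end{equation}

{\bf Step 2: The upper bound.} By a time shift, it is enough to bound $b_0$. Take an equilibrium with $x_0<b_0$, so that $x_0V_0-C_0=u(0,x_0)<0$. The filtration is Brownian, so $N=0$ in \eqref{dV} and $V$ is continuous. Since $V\geq0$, we also have $\E\int_0^\infty g_t\,dt\le V_0$. For $t<\tau$, $g=\sum_iM^i(w^i-\beta^i)^+$. Convexity and the sign assumption give
\begin{equation}\label{vol}
\tfrac12\big(|\sigma^\top w|^2-|\sigma^\top\beta|^2\big)\le(\sigma\sigma^\top w)\cdot(w-\beta)\le L_0e^{-rt}g/\underline M ,
\end{equation}
where $L_0$ depends only on $d$ and the bounds for $\sigma$ and $v$.

For $t<s$, let $\phi^s(t,y):=\varphi\big(y\,(2\int_t^s|\sigma^\top w|^2dz)^{-1/2}\big)$. This function solves $\phi^s_t+\frac12|\sigma^\top w|^2\phi^s_{yy}=0$, and it is nonnegative, increasing and concave in $y\ge0$. Apply It\^o's formula to $\phi^s(t,V_t)$ up to time $s'\wedge\tau$, use \eqref{vol}, and let $s'\uparrow s$. Since $V_s>0$ on $\{\tau>s\}$, Fatou's lemma gives
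\[
\PP(\tau>s)+\E\int_0^{s\wedge\tau}g_t\,\phi^s_y(t,V_t)\,dt\le\phi^s(0,V_0)+\frac{L_0}{\underline M}\,\E\int_0^{s\wedge\tau}e^{-rt}g_t\,|\phi^s_{yy}(t,V_t)|\,dt .
\]
Multiply by $c_s$ and integrate over $s$. We have $\int_t^\infty c_s\phi^s(t,y)\,ds=e^{-rt}\Psi_t(e^{rt}y)$. So Tonelli's theorem and \eqref{tail} give
\[
x_0V_0<C_0\le\Psi_0(V_0)+\eps\,\E\int_0^\tau g_t\,dt\le(\hat b_0+\eps)V_0 .
\]
Thus $x_0<\hat b_0+\eps$ for every $x_0<b_0$, which proves the claim.
\end{proof}

In the model of \cite{HC}, direct integration gives $\hat b=l\sqrt{\pi r}/\sigma$. This agrees with Corollary \ref{cor}, since $c_*\to1$ as $M\to\infty$. In general, $\hat b_t$ decreases when future noise, measured by $|\sigma^\top v|$, increases. Up to the error in part (2), a defender who anticipates a noisy period blocks at a lower suspicion level before that period begins.

\section{Concluding Remark}

Under Assumption \ref{ass}, the reputation game has a single equilibrium outcome. Purity and the Markov threshold structure follow from the equilibrium conditions, and they persist with several channels and with periodic or random noise.

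The proof uses two features of the model. The false alarm cost is paid only against the innocent type, which makes the game strategically zero-sum. The parameters are independent of the signal noise, which makes splicing and reflection possible. We leave open whether a similar uniqueness theorem holds when stopping is costly against both types, as in \cite{ELO}, or when the players discount at different rates.

\end{document}
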